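# A Quadratic Lower Bound for Exact Group Selection by Projection onto the Intersection of Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection onto the intersection of an $\ell_1$ ball and an $\ell_{1,2}$ ball selects variables and groups of variables at once. For $n$ variables in $g$ groups, the projection onto either ball alone can be computed exactly in $O(n)$ operations. For the intersection, the bisection algorithm of Su, Yu and Fei-Fei spends $O(n+g\log g)$ operations per bit of accuracy. We prove that it has no exact counterpart of comparable cost: deciding whether one given group is zero in the projection takes $\Omega(g^2)$ operations, even when $n=2g$. The bound is unconditional, and it holds for computation trees with real constants, random bits and radicals. The proof rests on a degree bound for self-intersections of the decision boundary whose branches are permuted by a non-solvable group. As a corollary, second-order cone feasibility with $n$ nonzero coefficients takes $\Omega(n^2)$ operations in the same model.

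## 1. Introduction

Sparsity-inducing constraints are used because they produce exact zeros. An $\ell_1$ constraint removes single features, an $\ell_{1,2}$ constraint removes whole groups, and the two together remove both (Friedman et al., 2010). In projection-based learning methods, these zeros are created by the operator

$$\mathcal P^{\tau_1,\tau_2}_{(1,2)+1}(\mathbf c)=\arg\min_{\mathbf x}\{\|\mathbf x-\mathbf c\|_2^2 \mid \|\mathbf x\|_{1,2}\le\tau_1,\ \|\mathbf x\|_1\le\tau_2\}.\tag{1}$$

Su et al. (2012) reduce (1) to finding the root of a monotone function. Their running time is $\lceil\log_2(\max_i c_i/\epsilon)\rceil\cdot O(n+g\log g)$ for tolerance $\epsilon$. For a single ball, the tolerance can be removed by a search over breakpoints, which finds the support exactly in linear time. One might expect a similar search to find at least the support of (1), since there are only two dual variables.

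In this paper, we show that no such search exists. Our question has a one-bit answer, so the irrationality of the dual variables is not in itself an obstacle. The obstacle is the hypersurface on which a group enters the support, which has $2^{\Omega(g^2)}$ self-intersection points in a suitable linear section.

Counting these points is not enough. The equation $\prod(\tau_1-\sum_i\pm\|\widetilde{\mathbf c}_i\|_2)=0$ of the $\ell_{1,2}$ sphere also has exponentially many crossing branches, yet $g$ square roots separate them and decide membership in linear time. We prove that radicals offer no such shortcut for (1).

The paper makes two contributions. The first is the $\Omega(g^2)$ bound (Theorem 1), to our knowledge the first superlinear lower bound for this projection. The second is a general degree bound for programs with radicals (Theorem 2), from which it follows.

## 2. Related Work

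Projection onto the $\ell_1$ ball takes linear time (Brucker, 1984; Duchi et al., 2008), and the $\ell_{1,2}$ ball reduces to it with $g$ square roots (Schmidt et al., 2009). Condat (2026) gives an exact linear-time algorithm for the $\ell_{1,\infty}$ ball. For the intersection (1), Su et al. (2012) and Xiang et al. (2012) both use bisection. Bastounis et al. (2023) study the support of the LASSO computed from approximate data, whereas our inputs are exact. Bajaj (1988) uses Galois theory to show that certain optimizers cannot be written in radicals, which does not bound the cost of a decision about them.

Quadratic lower bounds for computation trees are known for the Knapsack problem (Ben-Or, 1983; Grigoriev & Karpinski, 1997), and our count of self-intersections uses the Knapsack arrangement. In that problem every hyperplane is part of the real decision boundary. Here the arrangement appears only after analytic continuation, where radicals might separate its branches.

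We borrow several tools. The combination of the degree bound (Strassen, 1973) with differentiation is due to Baur & Strassen (1983). Lickteig (1990) and Bürgisser et al. (1993) apply such arguments to membership tests. Our degeneration of a logarithmic gradient is familiar from the theory of characteristic cycles (Ginsburg, 1986). Lemma 1 uses the straight fibres of degenerate gradient maps (Hartman & Nirenberg, 1959) and an argument of Flanders (1962) on matrix spaces of bounded rank. Lemma 2 is an instance of the principle that convolution improves the fibres of a morphism (Glazer & Hendel, 2019). We prove the versions that we need.

## 3. Notations and Definitions

We write $\mathbf c=[\widetilde{\mathbf c}_1;\dots;\widetilde{\mathbf c}_g]$ for the division into groups, and $\|\mathbf c\|_{1,2}=\sum_i\|\widetilde{\mathbf c}_i\|_2$.

A *computation tree* works with exact real numbers. At cost 1, a node may load a real constant, perform one of $+,-,\times,/$, test a sign, or flip a fair coin. At cost $\log_2p$, it may take the $p$th root of a nonnegative number, for any prime $p$. The cost of a tree is the largest cost of a path. A different tree is allowed for each $g$.

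A *radical program* in $z=(z_1,\dots,z_N)$ is a sequence $w_1,\dots,w_L$ of nonzero elements of a field containing $\mathbb C(z)$. We require $w_k=z_k$ for $k\le N$. Each later $w_k$ is a constant, a sum or product of two earlier terms, or a solution of $w_k^p=w_i$ with $i<k$ and $p$ prime. Put $d_k=p$ for a root and $d_k=2$ for every other term. The *cost* of the program is $\sum_{k\le L}\log_2d_k$. Its *norm* is the norm of $w_L$ from $F=\mathbb C(w_1,\dots,w_L)$ to $\mathbb C(z)$. Every $w_k$ is integral over $\mathbb C[z]$, so the norm is a nonzero polynomial, divisible by $w_L$ in $\mathbb C[z,w_L]$.

Varieties are complex and irreducible. We use three forms of Bézout's inequality (Heintz, 1983):

- The degrees of the components of $\{P_1=\dots=P_k=0\}$ sum to at most $\prod_i\deg P_i$.
- The components of an affine linear section of $V$ have total degree at most $\deg V$.
- The closure of a linear image of $V$ has degree at most $\deg V$.

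Finally, $\mathfrak A_r$ is the alternating group. For $r\ge5$ it has no nontrivial solvable quotient.

## 4. A Lower Bound for the $(\ell_1+\ell_{1,2})$-norm Ball

We first state the result and the hard instances (Sec 4.1). We then parameterize their decision boundary (Sec 4.2), describe its self-intersections (Sec 4.3), and bound the self-intersections that a radical program can produce (Sec 4.4). Propositions 2 and 3 and Lemma 1 are proved in the appendix.

### 4.1. Problem Formulation

**Theorem 1** *Suppose a computation tree receives $\mathbf c\in[1,3]^{2g}$, divided into $g$ groups of size two, and radii $\tau_1,\tau_2>0$. If it decides whether the last group of $\mathcal P^{\tau_1,\tau_2}_{(1,2)+1}(\mathbf c)$ is zero, then its cost is $\Omega(g^2)$. This holds even if the tree is only required to be correct with probability greater than $1/2$ on each rational input.*

Let $m=g-1$ and $N=m+2$. We use the instances

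$$\widetilde{\mathbf c}_i=(2+b_i,\,2-b_i)\ \ (i\le m),\qquad \widetilde{\mathbf c}_g=(2,2),\qquad \tau_1=\sqrt2\,\sigma_1,\quad\tau_2=2\sigma_2,\tag{2}$$

with $0<b_i<1$. They are described by $z=(\mathbf b,\sigma_1,\sigma_2)\in\mathbb R^N$.

### 4.2. Parameterizing the Decision Boundary by Dual Variables

For $\lambda_1,\lambda_2>0$, consider the minimizer $\mathbf x$ of $\frac12\|\mathbf x-\mathbf c\|_2^2+\lambda_1\|\mathbf x\|_{1,2}+\lambda_2\|\mathbf x\|_1$. It is obtained by soft-thresholding each entry by $\lambda_2$, and then the length of each group by $\lambda_1$ (see Su et al., 2012, Proposition 2). It solves (1) for $\tau_1=\|\mathbf x\|_{1,2}$ and $\tau_2=\|\mathbf x\|_1$.

Write $\lambda_1=\sqrt2\,\mu$ and $\lambda_2=2-t$ with $1<t<2$. Put $b_g=0$ and $s_i=\sqrt{t^2+b_i^2}$, and assume $0<\mu<\min_{i\le m}s_i$. Then

$$\widetilde{\mathbf x}_i=\max(1-\mu/s_i,0)\,(t+b_i,\,t-b_i).$$

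The first $m$ groups are nonzero, and the last is zero exactly when $\mu\ge t$. If $\mathcal S$ is the set of nonzero groups, the radii are given by

$$\sigma_1=\sum_{i\in\mathcal S}(s_i-\mu),\qquad\sigma_2=\sum_{i\in\mathcal S}t\,(1-\mu/s_i).\tag{3}$$

At the transition $\mu=t$, these become

$$\sigma_1=\sum_{i=1}^m s_i-mt,\qquad\sigma_2=mt-t^2\sum_{i=1}^m\frac1{s_i}.\tag{4}$$

Let $\mathcal H\subset\mathbb R^N$ be the set of points given by (4) for $\mathbf b\in(0,1)^m$ and $t\in(1,2)$.

**Proposition 1** *Every ball centred on $\mathcal H$ contains a nonempty open set on which the last group is zero, and one on which it is not.*

**Proof:** The map $(\mathbf b,t,\mu)\mapsto z$ is continuous. On either side of $\mu=t$, the Jacobian determinant of (3) in $(t,\mu)$ is

$$|\mathcal S|\sum_{i\in\mathcal S}\Big(1-\frac{\mu b_i^2}{s_i^3}\Big)-\Big(\sum_{i\in\mathcal S}\frac t{s_i}\Big)^2>|\mathcal S|\sum_{i\in\mathcal S}\frac{t^2}{s_i^2}-\Big(\sum_{i\in\mathcal S}\frac t{s_i}\Big)^2\ge0,$$

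by $\mu<s_i$ and Cauchy–Schwarz, as in the monotonicity proof of Su et al. Hence the map is open on each side. $\square$

We now allow complex parameters and both signs of each root. Let

$$\widetilde H=\{(\mathbf b,t,\mathbf s)\in\mathbb C^{2m+1}\mid s_i^2=t^2+b_i^2\ne0\text{ for all }i\le m\}.$$

The radicands are squarefree and pairwise coprime, so $\widetilde H$ is a smooth variety, with local coordinates $(\mathbf b,t)$. Formula (4) defines a morphism $\pi:\widetilde H\to\mathbb C^N$, whose image we call $H$.

**Proposition 2** *If a tree as in Theorem 1 has cost $T$, then some radical program of cost $O(T+N)$ has a norm that vanishes on $H$.*

### 4.3. Determining the Self-intersections

Many branches of $H$ can pass through one point. The following definition describes a locus where $r$ branches meet and are permuted as the point moves.

**Definition 1** A nonzero polynomial $Q\in\mathbb C[z]$ has *$r$ symmetric branches along* a closed variety $Z\subset\mathbb C^N$ of dimension $N-r$ if the following hold.

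1. There is a variety $X$ with an action of $\mathfrak A_r$, and an invariant dominant morphism $\zeta:X\to Z$. We put $K=\mathbb C(X)$ and view $\zeta$ as a vector in $K^N$.
2. There are vectors $\nu_1,\dots,\nu_r\in K^N$, linearly independent over $K$, which $\mathfrak A_r$ permutes as it permutes their indices.
3. For indeterminates $\xi=(\xi_1,\dots,\xi_N)$ and $\eta$, let $Q_*\in K[\xi]$ be the lowest nonzero coefficient of $Q(\zeta+\eta\xi)$ as a polynomial in $\eta$. Then $\nu_1\cdot\xi$ divides $Q_*$.

**Proposition 3** *Let $5\le r\le m/12$. There is a variety $Z$ with $\deg Z\ge2^{r(m-r-1)}$ along which every nonzero polynomial vanishing on $H$ has $r$ symmetric branches.*

The source of the large degree is visible in (4). At $t=0$ the equations read $\sigma_2=0$ and $\sigma_1=\sum_i\pm b_i$, which is the Knapsack arrangement. The symmetry comes from $t\neq0$, where each branch has its own value of $t$.

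### 4.4. Bounding the Degree for Radical Programs

**Theorem 2** *If the norm of a radical program of cost $T$ has $r\ge5$ symmetric branches along $Z$, then $\deg Z\le8^T$.*

The point is that the exponent does not grow with $r$. To prove the theorem, we expand the program at the generic point of $Z$. The substitution $z=\zeta+\eta\xi$ embeds $\mathbb C(z)$ in the algebraically closed field of Puiseux series in $\eta$ over $\overline{K(\xi)}$. It extends to $F$ in $[F:\mathbb C(z)]$ ways. For each such embedding, write

$$w_k=u_k\eta^{e_k}+\text{higher powers of }\eta,\qquad u_k\ne0,$$

and let $M_k=\nabla_\xi^2\log u_k$. Logarithms appear only through their derivatives, which are algebraic.

**Lemma 1** *Under the hypothesis of Theorem 2, there are an embedding and a vector $\alpha\in\mathbb C^L$ for which $\sum_k\alpha_kM_k$ has rank at least $r$.*

**Proof of Theorem 2:** Fix this embedding and $\alpha$. Put $\Phi=\sum_k\alpha_k\log w_k$ and $\Phi_*=\sum_k\alpha_k\log u_k$. Treating $\eta$ as an indeterminate over $F$, let $\Gamma\subset\mathbb C^{2N+1}$ be the variety with generic point $(z,\eta\nabla_z\Phi,\eta)$. It has dimension $N+1$.

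We first bound its degree. For $k>N$, let $G_k$ be the polynomial that defines step $k$. It is $w_k-\text{const}$, $w_k-w_i-w_j$, $w_k-w_iw_j$ or $w_k^p-w_i$. Consider the following system in unknowns $w,w',\beta,y,\eta$:

$$G_k=0\ \ (k>N),\qquad w_iw_i'=1\ \ (i\le L),$$

$$\eta\alpha_iw_i'+\sum_{k>N}\beta_k\frac{\partial G_k}{\partial w_i}=\begin{cases}y_i&i\le N,\\0&N<i\le L.\end{cases}\tag{5}$$

In each of the three families, the equation with index $i$ has degree at most $d_i$. So the product of all the degrees is at most $8^T$.

Given $(z,\eta)$, there are finitely many choices of $w$. Each determines $w'$, then $\beta$ by back substitution, and then $y$. Hence the solution set has dimension at most $N+1$, and the values of the program give the generic point of a component. At that point, multiply (5) by $dw_i$ and sum over $i$. Since $dG_k=0$, we get $\eta\,d\Phi=\sum_iy_i\,dz_i$. Thus $\Gamma$ is the closure of a coordinate projection of this component, and $\deg\Gamma\le8^T$.

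Next we locate $Z$. The derivations $\eta\,\partial/\partial z_j$ and $\partial/\partial\xi_j$ agree on $\mathbb C(z)$ under the embedding, and therefore on its algebraic extension $F$. Consequently

$$\eta\nabla_z\Phi=\nabla_\xi\Phi_*+\text{positive powers of }\eta.$$

Take constant terms in any polynomial equation of $\Gamma$. This shows that $\Gamma\cap\{\eta=0\}$ contains the variety $W$ with generic point $(\zeta,\nabla_\xi\Phi_*,0)$.

By Lemma 1 and the Jacobian criterion, at least $r$ entries of $\nabla_\xi\Phi_*$ are algebraically independent over $K$. So $\dim W\ge(N-r)+r=N$. Since $\Gamma\cap\{\eta=0\}$ has dimension at most $N$, $W$ is one of its components. It projects densely onto $Z$, and hence $\deg Z\le\deg W\le\deg\Gamma\le8^T$. $\square$

**Complexity Analysis (proof of Theorem 1):** Let $m\ge60$ and $r=\lfloor m/12\rfloor$. By Proposition 2, a tree of cost $T$ gives a radical program of cost $O(T+g)$ whose norm vanishes on $H$. By Proposition 3 and Theorem 2, this program has cost at least $r(m-r-1)/3$. Therefore $T=\Omega(g^2)$. $\square$

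## 5. Consequences

### 5.1. Exact Projection Algorithms

For groups of size two, Theorem 1 gives $\Omega(n^2)$. In the same model, $O(n)$ operations suffice for either constraint alone, and for both norms used as penalties. Thus no breakpoint search, parametric search or Newton-type method in this model finds the exact support of (1) in a subquadratic number of operations independent of the data.

The theorem does not restrict algorithms with a fixed tolerance, which may return the wrong support near $\mathcal H$. We also do not claim that $g^2$ is tight. We know of no polynomial upper bound for the exact problem in this model.

### 5.2. Second-Order Cone Programming

Su et al. compare their algorithm with a second-order cone solver. The lower bound passes to that class of problems.

**Corollary 1** *Deciding the feasibility of second-order cone systems with $n$ nonzero coefficients, in a suitable fixed pattern, requires computation trees of cost $\Omega(n^2)$.*

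**Proof:** Consider the following system in $\mathbf x,\mathbf p,\mathbf p',\lambda_1,\lambda_2$:

$$\|\mathbf x\|_{1,2}\le\tau_1,\quad\|\mathbf x\|_1\le\tau_2,\quad\widetilde{\mathbf x}_g=0,\quad\mathbf c-\mathbf x=\mathbf p+\mathbf p',$$

$$\max_i\|\widetilde{\mathbf p}_i\|_2\le\lambda_1,\quad\|\mathbf p'\|_\infty\le\lambda_2,\quad\tau_1\lambda_1+\tau_2\lambda_2\le(\mathbf c-\mathbf x)\cdot\mathbf x.$$

For a solution, Hölder's inequality gives $(\mathbf c-\mathbf x)\cdot(\mathbf x'-\mathbf x)\le0$ for every $\mathbf x'$ in both balls, so $\mathbf x$ is the projection. Conversely, if the last group of the projection is zero, its KKT conditions supply a solution. With auxiliary variables, this is a second-order cone system with $O(g)$ nonzero coefficients, which can be written down in $O(g)$ operations. $\square$

## References

Bajaj, C. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 3, 1988.

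Bastounis, A., Cucker, F., and Hansen, A. C. When can you trust feature selection? I: A condition-based analysis of LASSO and generalised hardness of approximation. arXiv:2312.11425, 2023.

Baur, W. and Strassen, V. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22, 1983.

Ben-Or, M. Lower bounds for algebraic computation trees. In *STOC*, 1983.

Brucker, P. An $O(n)$ algorithm for quadratic knapsack problems. *Oper. Res. Lett.*, 3, 1984.

Bürgisser, P., Karpinski, M., and Lickteig, T. On randomized semi-algebraic test complexity. *J. Complexity*, 9, 1993.

Condat, L. Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356, 2026.

Duchi, J., Shalev-Shwartz, S., Singer, Y., and Chandra, T. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *ICML*, 2008.

Flanders, H. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

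Friedman, J., Hastie, T., and Tibshirani, R. A note on the group lasso and a sparse group lasso. arXiv:1001.0736, 2010.

Ginsburg, V. Characteristic varieties and vanishing cycles. *Invent. Math.*, 84, 1986.

Glazer, I. and Hendel, Y. I. On singularity properties of convolutions of algebraic morphisms. *Selecta Math.*, 25, 2019.

Grigoriev, D. and Karpinski, M. Randomized $\Omega(n^2)$ lower bound for knapsack. In *STOC*, 1997.

Hartman, P. and Nirenberg, L. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 81, 1959.

Heintz, J. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 24, 1983.

Lickteig, T. On semialgebraic decision complexity. Technical report, ICSI, Berkeley, 1990.

Schmidt, M., van den Berg, E., Friedlander, M. P., and Murphy, K. Optimizing costly functions with simple constraints: A limited-memory projected quasi-Newton algorithm. In *AISTATS*, 2009.

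Strassen, V. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.*, 20, 1973.

Su, H., Yu, A. W., and Fei-Fei, L. Efficient Euclidean projections onto the intersection of norm balls. In *ICML*, 2012. arXiv:1206.4638.

Xiang, S., Shen, X., and Ye, J. Efficient sparse group feature selection via nonconvex optimization. arXiv:1205.5075, 2012.

## Appendix

### A. Proof of Proposition 2

Start the tree by computing (2) from $z$. The inputs $z$ that give rational instances are dense. Before each division or root, test whether the operation is legal, and halt with an arbitrary answer if it is not. Then remove divisions by storing each number as a fraction with positive denominator, using

$$\frac{a/b}{c/d}=\frac{adc}{bc^2},\qquad\sqrt[p]{a/b}=\frac{\sqrt[p]{ab^{p-1}}}{b}.$$

Replace subtraction by multiplication by $-1$ and addition. The cost is now $O(T+N)$.

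Suppose that no radical program of this cost has a norm vanishing on $H$. Fix the outcomes of the coins and follow the tree. We maintain a ball $\mathcal B$, centred on $\mathcal H$, on which the path so far is constant and every computed value is an analytic function of $z$. Sums and products preserve this property.

Suppose a value $w$ is about to be tested or have its root taken. If $w\equiv0$ on $\mathcal B$, the property is again preserved. Otherwise, discard the earlier values that vanish identically. What remains gives a radical program with output $w$, in the fraction field of the complex-valued analytic functions on $\mathcal B$. By assumption its norm $Q$ does not vanish identically on $H$.

The parameters $(\mathbf b,t)$ that (4) maps into $\mathcal B$ form a nonempty real open set, and the corresponding points are Zariski dense in $\widetilde H$. So $Q$ is nonzero at some point of $\mathcal H\cap\mathcal B$. Since $w$ divides $Q$ in $\mathbb C[z,w]$, $w$ is nonzero there too. Replace $\mathcal B$ by a smaller ball around that point on which $w$ has constant sign, and continue.

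Repeat this for each of the finitely many coin sequences, always shrinking the ball. The probability of each answer is constant on the final ball. By Proposition 1, this ball contains rational instances of both kinds, which is a contradiction. $\square$

### B. Proof of Proposition 3

**Lemma 2** *Let $\Sigma$ be a smooth irreducible curve, and let $\phi:\Sigma\to\mathbb C^d$ be a morphism whose image lies in no affine hyperplane. Define $\phi_k(y_1,\dots,y_k)=\sum_i\phi(y_i)$. If $m\ge6d$, every fibre of $\phi_m$ is irreducible of dimension $m-d$.*

**Proof:** The tangent vectors of $\phi$ span $\mathbb C^d$. So $\phi_d$ is dominant and generically finite, and $\phi_k$ is dominant for all $k\ge d$. The normalization of $\mathbb C^d$ in $\mathbb C(\Sigma^d)$ is étale outside some proper algebraic subset $\Delta$.

We first show that the general fibre of $\phi_{2d}$ is irreducible. Let $\Theta\to\mathbb C^d$ be the normalization of $\mathbb C^d$ in the algebraic closure of $\mathbb C(\phi_{2d})$ inside $\mathbb C(\Sigma^{2d})$. Since $\Sigma^{2d}$ is smooth, $\phi_{2d}$ factors through $\Theta$. For each fixed $y'\in\Sigma^d$, the dominant map $y\mapsto\phi_d(y)+\phi_d(y')$ therefore factors through $\Theta$. Hence $\Theta$ is an intermediate cover, and it is étale outside $\Delta+\phi_d(y')$.

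These translates of $\Delta$ have empty intersection, and $\mathbb C^d$ is simply connected, so $\Theta=\mathbb C^d$. The generic fibre is therefore geometrically irreducible. There is thus a Zariski dense open set $O\subset\mathbb C^d$ over which $\phi_{2d}$ is smooth with nonempty irreducible fibres.

Now let $Y$ be any fibre of $\phi_m$. For a set $I$ of $2d$ indices, put

$$Y_I=\Big\{y\in Y\ \Big|\ \sum_{i\in I}\phi(y_i)\in O\Big\}.$$

Projection onto the other coordinates maps $Y_I$ onto a dense open subset of $\Sigma^{m-2d}$. This map is a base change of $\phi_{2d}$ over $O$, so it is smooth with irreducible fibres. Hence $Y_I$ is irreducible of dimension $m-d$, and it meets $Y_{I'}$ whenever $I\cap I'=\emptyset$. Both sets are open in $Y$, so their closures then agree. As $m\ge6d$, any two index sets are disjoint from a common third. All the $Y_I$ therefore have the same closure.

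Every component of $Y$ has dimension at least $m-d\ge2d$. It projects dominantly onto some $2d$ coordinates, so it meets some $Y_I$ and lies in the common closure. $\square$

**The variety $X$.** Let $X$ consist of the tuples $(\mathbf b,\sigma_1,\sigma_2,(t_j),(s_{ij}))$, with $i\le m$ and $j\le r$, such that the $t_j^2$ are distinct and nonzero, and

$$s_{ij}^2=t_j^2+b_i^2\ne0,\qquad\sum_is_{ij}=\sigma_1+mt_j,\qquad\sum_i\frac1{s_{ij}}=\frac{mt_j-\sigma_2}{t_j^2}.\tag{6}$$

A point of $X$ is an ordered list of $r$ points of $\widetilde H$ with the same image $\zeta=(\mathbf b,\sigma_1,\sigma_2)$. The group $\mathfrak A_r$ permutes the list and fixes $\zeta$. Let $Z$ be the closure of $\zeta(X)$.

Fix $t_1,\dots,t_r,\sigma_1,\sigma_2$, and define

$$\Sigma=\{(b,s_1,\dots,s_r)\mid s_j^2=t_j^2+b^2\ne0\},\qquad\phi=(s_1,\dots,s_r,1/s_1,\dots,1/s_r).$$

The radicands are squarefree and pairwise coprime in $b$, so $\Sigma$ is smooth and irreducible. Suppose $a_0+\sum_j(a_js_j+a_j'/s_j)=0$ on $\Sigma$. Changing the sign of $s_j$ gives $a_js_j^2+a_j'=0$, so all the coefficients vanish.

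Lemma 2 with $d=2r$ now shows that every fibre of $X$ over $(t_1,\dots,t_r,\sigma_1,\sigma_2)$ is irreducible of dimension $m-2r$. Counting the equations in (6), every component of $X$ has dimension at least $N-r=(r+2)+(m-2r)$. So every component dominates the base and contains the general fibre. Thus $X$ is irreducible of dimension $N-r$.

**Local branches.** Fix $\varepsilon\in\{\pm1\}^m$. Near $t=0$ and a vector $\mathbf b$ with nonzero entries, consider the sheet $s_i=\varepsilon_ib_i\sqrt{1+t^2/b_i^2}$ of $\widetilde H$. Since $\partial\sigma_2/\partial t=m$ at $t=0$, we can solve (4) holomorphically in $(\mathbf b,\sigma_2)$:

$$t=\frac{\sigma_2}m+\frac{\sigma_2^2}{m^3}\sum_i\frac{\varepsilon_i}{b_i}+O(\sigma_2^3),\qquad\sigma_1=\Psi_\varepsilon(\mathbf b,\sigma_2),\qquad\Psi_\varepsilon(\mathbf b,0)=\varepsilon\cdot\mathbf b.\tag{7}$$

The map $\pi$ embeds this sheet as the graph of $\Psi_\varepsilon$.

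**The degree of $Z$.** Let $D$ be the $r\times r$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its eigenvalues are $r-2$ and $-2$, so it is invertible. Let $\mathcal E$ be any $r\times(m-r)$ sign matrix with distinct rows. The number of choices is at least $(2^{m-r}-r)^r\ge2^{r(m-r-1)}$.

Let $\varepsilon^1,\dots,\varepsilon^r$ be the rows of $(D\mid\mathcal E)$, and split $\mathbf b=(\mathbf a,\mathbf b')$ accordingly. At $\sigma_2=0$, the equations

$$\Psi_{\varepsilon^j}(\mathbf b,\sigma_2)=\sigma_1\qquad(j\le r)\tag{8}$$

have Jacobian $D$ in $\mathbf a$, and their solution is

$$\mathbf a=\frac{\sigma_1}{r-2}\mathbf 1-D^{-1}\mathcal E\mathbf b'.$$

Take $\mathbf b'=(2,4,\dots,2^{m-r})$. Distinct sign vectors give distinct signed sums of these numbers, and also of their reciprocals. So different matrices $\mathcal E$ give different solutions $\mathbf a$. Now fix $\sigma_1$ sufficiently large. Then, for every $\mathcal E$, the entries of $\mathbf a$ are nonzero and the $r$ numbers $\sum_i\varepsilon^j_i/b_i$ are distinct.

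By the implicit function theorem, these solutions persist and remain distinct for $(\mathbf b',\sigma_1,\sigma_2)$ in a small complex neighbourhood. For small $\sigma_2\ne0$, expansion (7) shows that the $t_j^2$ are distinct and nonzero. The solutions then come from points of $X$.

Thus the projection $Z\to\mathbb C^{N-r}$ that forgets $\mathbf a$ has at least $2^{r(m-r-1)}$ points in each fibre over a nonempty Euclidean open set. It follows that $\dim Z=N-r$, that the general fibre is finite, and that $\deg Z\ge2^{r(m-r-1)}$.

**The normal vectors.** Let $\nu$ be the vector of signed maximal minors of the Jacobian of $\pi$ in the coordinates $(\mathbf b,t)$. Let $\nu_j$ be its value at the $j$th point of the list. The $\nu_j$ are regular on $X$ and are permuted by $\mathfrak A_r$. At the points just constructed, they are nonzero multiples of the gradients of the equations (8), which are independent. Hence they are independent over $K$.

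Finally, let $Q\ne0$ vanish on $H$. Take a point of $X$ at which $\nu_1\ne0$, and any $\xi^0\in\mathbb C^N$ with $\nu_1\cdot\xi^0=0$. The map $\pi$ is an immersion at the first point of the list, so $H$ contains a holomorphic curve $\zeta+\eta\,\xi(\eta)$ with $\xi(0)=\xi^0$. Substituting this curve in $Q$ gives $Q_*(\xi^0)=0$. This holds on a dense open subset of $X$, so $\nu_1\cdot\xi$ divides $Q_*$ in $K[\xi]$. $\square$

### C. Proof of Lemma 1

Suppose that, for every embedding, every complex linear combination of the $M_k$ has rank less than $r$. Let $\ell=\nu_1\cdot\xi$, and let $R$ be the localization of $K[\xi]$ at the prime ideal $(\ell)$. We show that $1/u_L$ is integral over $R$ for each embedding, and derive a contradiction. Fix an embedding for Steps 1–4.

**Step 1: the leading coefficients form a radical tower.** Let $K_0\subset K$ be the fixed field of $\mathfrak A_r$, so that $\zeta\in K_0^N$. Put

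$$A_k=K[\xi,u_1^{\pm1},\dots,u_k^{\pm1}],$$

and define $A_k^0$ in the same way over $K_0$. By induction, all coefficients of $w_1,\dots,w_k$ lie in $A_k^0$, and

$$u_k\in A^0_{k-1}\qquad\text{or}\qquad u_k^p=u_i\ \text{ for some }i<k\text{ and prime }p.\tag{9}$$

Indeed, inputs, constants, sums and products have all their coefficients in $A^0_{k-1}$. For a root, we have $u_k^p=u_i$, and $w_k$ is $u_k\eta^{e_k}$ times the binomial series of $(w_i/(u_i\eta^{e_i}))^{1/p}$.

**Step 2: $\nu_1$ is outside every row space.** Let $E_0=\operatorname{Frac}A_L^0$. By (9), its Galois closure over $K_0(\xi)$ has solvable Galois group. The extension $K(\xi)/K_0(\xi)$ has Galois group $\mathfrak A_r$, since the action on the $\nu_j$ is faithful. As $r\ge5$, these two Galois extensions intersect in $K_0(\xi)$. So each element of $\mathfrak A_r$ extends to an automorphism of $\operatorname{Frac}A_L$ that fixes $E_0$.

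Any complex linear combination $M$ of the $M_k$ has entries in $E_0$. If its row space over $\operatorname{Frac}A_L$ contained $\nu_1$, it would therefore contain $\nu_1,\dots,\nu_r$. This is impossible because its rank is less than $r$.

**Step 3: a retraction onto $\ell=0$.** Fix $k\ge1$ and let $E=\operatorname{Frac}A_k$. We construct a $K$-algebra homomorphism

$$\rho_k:A_k\to E,\qquad\rho_k(\ell)=0,\qquad\rho_k(u_i)=u_i\ \ (i\le k).\tag{10}$$

Choose $M$ of maximal rank $h$ among the complex linear combinations of $M_1,\dots,M_k$. Choose a set $J$ of coordinates such that restriction to $J$ is an isomorphism from $\ker M\subset E^N$ to $E^J$. Take the basis of $\ker M$ that restricts to the unit vectors. By Step 2, some vector $v$ in this basis has $\nu_1\cdot v\ne0$. Define the derivation $\partial=\sum_jv_j\,\partial/\partial\xi_j$ of $E$, and let $C\supset K$ be its field of constants.

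*The entries of $v$ lie in $C$.* Differentiate $v^\top Mv=0$ in $\xi_j$. Since $Mv=0$, we get $v^\top(\partial M/\partial\xi_j)v=0$ for every $j$. As $M$ is a Hessian, the symmetry of third derivatives turns this into $(\partial M)v=0$. Applying $\partial$ to $Mv=0$ now gives $\partial v\in\ker M$. The entries of $\partial v$ in $J$ are zero, so $\partial v=0$.

In particular, $\partial\ell=\nu_1\cdot v$ is a nonzero element of $C$, and so $\ell$ is transcendental over $C$. The entries of $\xi-\ell v/\partial\ell$ lie in $C$. Hence $K[\xi]\subset C[\ell]$, and $E$ is finite over $C(\ell)$.

*Each $u_i$ with $i\le k$ lies in $C$.* View $M$ and $M_i$ as bilinear forms. Use a basis that starts with a basis of a complement of $\ker M$, followed by $v$. Let $M'$ be the invertible leading $h\times h$ block of $M$. The leading minor of order $h+1$ of $M+\theta M_i$ equals

$$\theta\,\det(M')\,v^\top M_iv+O(\theta^2).$$

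By maximality of $h$, it vanishes for all $\theta\in\mathbb C$, so $v^\top M_iv=0$.

Put $\kappa=\partial u_i/u_i$. Since $\partial v=0$, we have $\partial\kappa=v^\top M_iv=0$, that is, $\kappa\in C$. If $f$ is the norm of $u_i$ from $E$ to $C(\ell)$, then $\partial f/f=[E:C(\ell)]\,\kappa$. The logarithmic derivative of a rational function of $\ell$ vanishes at infinity, so $\kappa=0$.

We have shown that $A_k\subset C[\ell]$ and $u_1,\dots,u_k\in C$. Setting $\ell=0$ gives (10).

**Step 4: no radical splits the hyperplane.** Put $B_k=A_k/\ell A_k$ and $R_k=R[u_1^{\pm1},\dots,u_k^{\pm1}]$. We prove by induction that $A_k$ and $B_k$ are normal domains and that $R_k$ is a finite $R$-module. This is clear for $k=0$. If $u_k\in\operatorname{Frac}A_{k-1}$, then (9) and normality give $u_k\in A_{k-1}$. So there are two cases.

*Case 1: $u_k\in A_{k-1}$.* By (10), $u_k\notin\ell A_{k-1}$. Hence $A_k=A_{k-1}[1/u_k]$ and $B_k=B_{k-1}[1/u_k]$ are normal domains.

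The ring $R_{k-1}/\ell R_{k-1}$ is nonzero by Nakayama's lemma, and it is a localization of $B_{k-1}$. It is therefore a domain in which $u_k\ne0$. Being finite over the field $R/\ell R$, it is itself a field. Every maximal ideal of $R_{k-1}$ contains $\ell$, because $R_{k-1}$ is finite over $R$. So $u_k$ is a unit of $R_{k-1}$, and $R_k=R_{k-1}$.

*Case 2: $u_k^p=u_i$ and $u_k\notin\operatorname{Frac}A_{k-1}$.* All roots of unity are present, so $u_i$ is not a $p$th power in $\operatorname{Frac}A_{k-1}$. As $p$ is prime, $Y^p-u_i$ is irreducible over this field, and

$$A_k=A_{k-1}[Y]/(Y^p-u_i),\qquad B_k=B_{k-1}[Y]/(Y^p-u_i).$$

Suppose $u_i$ were a $p$th power in $\operatorname{Frac}B_{k-1}$. By normality it would be a $p$th power in $B_{k-1}$. The map $\rho_{k-1}$ factors through $B_{k-1}$ and fixes $u_i$. So $u_i$ would be a $p$th power in $\operatorname{Frac}A_{k-1}$, which it is not. Hence $B_k$ is a domain.

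Adjoining a root of a unit is an étale extension, so $A_k$ and $B_k$ are normal. Since $u_k^{-1}=u_k^{p-1}/u_i$, the ring $R_k=R_{k-1}[u_k]$ is finite over $R$.

**Step 5: conclusion.** By Step 4, $1/u_L$ is integral over $R$ for every embedding. The norm $Q(\zeta+\eta\xi)$ is the product of the images of $w_L$ under all the embeddings, so $Q_*$ is the product of the corresponding $u_L$. Thus $1/Q_*\in K(\xi)$ is integral over $R$, and hence belongs to $R$. This contradicts the hypothesis that $\ell$ divides $Q_*$. $\square$
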